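# Sharp limits on bursting in exactly reduced populations of quadratic integrate-and-fire neurons with shared recovery or private slow waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact mean-field reductions of quadratic integrate-and-fire (QIF) networks have been extended to richer neurons by letting all cells share their recovery variable. We determine how much single-cell bursting this allows, for infinite, noise-free populations with Lorentzian heterogeneity and reset at infinity. If the instantaneous population rate stays within a factor $1\pm m$ of a constant, the fraction of neurons with two interspike intervals differing by a factor $K$ or more is at most $\frac4\pi\arctan m+O(1/K)$. This holds for any shared recovery dynamics, all-to-all synapses and common input. One shared recovery variable with a specially designed voltage dependence comes arbitrarily close to $\frac4\pi\arctan m$. We then give each neuron a private slow wave that receives no feedback from its voltage. For smooth waves with a common period, the standard firing rate equations remain exact for all inputs if and only if all weighted time averages of the wave have the same Lorentzian law. Under this condition, at mean drive $\mu$ and heterogeneity $\Delta$, waves with $n$ harmonics carry a neuron upward through threshold at most $n[1-\frac2\pi\arctan(|\mu|/\Delta)]$ times per cycle on average. An explicit population of asynchronous parabolic bursters attains this bound.

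## I. Introduction

An exact mean-field model describes a definite network of spiking neurons, so one can ask what the individual cells of that network are doing. The best known example is the reduction of heterogeneous QIF populations by Montbrió, Pazó and Roxin [1], which is related to the Ott–Antonsen ansatz [2]. It has been extended to adaptation [3–6], Cauchy noise [7, 8] and finite voltages [9].

Guerreiro, di Volo and Gutkin [10] proposed such a reduction for neurons with complex firing patterns, and especially for bursting neurons. Their main step replaces the recovery variable of each cell by one variable shared by the population. They noticed that moving the reset to $-\infty$ turns an Izhikevich burster into a tonic neuron. To preserve the single-cell dynamics, they turned to a theta neuron with a nonlinear recovery equation.

However, sharing the recovery variable also constrains the single cells. Uncoupled periodic bursters with uniformly scattered phases produce a constant population rate. It is not clear whether any choice of shared recovery dynamics can come close to this, or what must be added to the method to achieve it.

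Here we answer both questions for infinite, noise-free Lorentzian populations with reset at infinity. We first bound the fraction of bursting cells by the modulation of the population rate, for every network with shared recovery. We show that models of the type used in [10] approach the bound for long pauses. We then add private slow waves without voltage feedback, as in the Ermentrout–Kopell burster [11], and characterize the smooth periodic waves that leave the reduced equations exact. Finally, we find the largest mean number of bursts per cycle that such waves can produce with a given number of harmonics.

## II. Population model

After rescaling the voltage, a conductance-based QIF neuron obeys

$$\dot V=V^2-s(t)V+I(t)+D(t).\tag{1}$$

A spike is a passage of $V$ through $+\infty$, followed by a reset to $-\infty$. The continuous functions $s$ and $I$ are common to all neurons. The continuous function $D$ is private and is drawn at random for each neuron. The population is infinite, so fractions of neurons are probabilities.

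We write $\mathcal L(w)$ for the Lorentzian law with center $\operatorname{Re}w$ and half-width $\operatorname{Im}w>0$. The initial voltage has law $\mathcal L(w_0)$ and is independent of $D$.

### A. Shared recovery and the reduced equations

In a *shared-recovery population*, $D$ is a constant $\eta$ with law $\mathcal L(i\Delta)$. Then $V(t)$ has law $\mathcal L(w(t))$, where [1]

$$\dot w=w^2-s(t)w+I(t)+i\Delta,\qquad w=v+i\pi r,\qquad w(0)=w_0.\tag{2}$$

Here $r$ is the firing rate and $v$ the principal-value mean voltage.

We make no assumption on how $s$ and $I$ are generated. They may contain external input, all-to-all chemical or electrical synapses, delays, other populations, and any number of shared recovery variables. For example, an uncoupled population with one shared recovery variable has

$$s=0,\qquad I=\bar\eta-u,\qquad \dot u=\alpha\big(\langle h(V)\rangle-u\big),\tag{3}$$

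where the brackets denote the population average. The theta model of [10] corresponds to $h(V)=\beta[1+V/(2V^2+3)]$.

### B. Bursting

We use a weak notion of bursting for the upper bound and a strong one for the examples. Let $K>1$.

- A neuron is *$K$-irregular* on a time interval if two of its interspike intervals (ISIs) in that interval have ratio at least $K$.
- A neuron is a *$K$-burster* if, for some $\ell>0$, it has infinitely many runs of at least $K$ consecutive ISIs no longer than $\ell$, and infinitely many ISIs of length at least $K\ell$.

Every $K$-burster is $K$-irregular on $[0,\infty)$.

Our examples use two elementary facts about $\dot V=V^2+J(t)$. While $J\ge\delta>0$, every time interval of length $\pi/\sqrt\delta$ contains a spike. While $J<0$, the voltage cannot cross zero upward, so at most one spike occurs. Hence a neuron is a $K$-burster if its drive alternates between stretches of these two kinds that are long enough in terms of $K$ and $\delta$.

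## III. Bursting with shared recovery

### A. A bound for all recovery dynamics

In a stationary state with rate $r$, the fraction of firing neurons is

$$p(r)=\frac2\pi\arctan\frac{2\pi^2r^2}{\Delta}.$$

This function also controls arbitrarily fast dynamics.

**Theorem 1.** *Suppose a shared-recovery population satisfies $0<r_-\le r(t)\le r_+$ on a finite or infinite time interval. Put $R=r_+/r_-$, let $K>R$, and define*

$$\kappa=\sqrt{1-\frac{R^2-1}{KR-1}}.$$

*The fraction $F_K$ of neurons that are $K$-irregular on this interval satisfies*

$$F_K\le p(r_+)-p(\kappa r_-)\le\frac4\pi\arctan\frac R\kappa-1.\tag{4}$$

In terms of the modulation depth $m=(r_+-r_-)/(r_++r_-)$, this gives

$$F_K\le\frac4\pi\arctan m+O(1/K)\qquad(K\to\infty,\ m\text{ fixed}).\tag{5}$$

The proof (Appendix A) eliminates $s$ and $I$ altogether. The spike train of a neuron is determined by its own $\eta$, its initial phase and the population rate.

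The last bound in (4) contains no model parameter. At constant rate, no neuron bursts. If the rate stays within 10% of a constant, fewer than 16% of the neurons can have ISIs that differ by a factor of five. For 90% of the neurons to burst with arbitrarily long pauses, the rate must vary by a factor of at least 12.7.

### B. One recovery variable approaches the bound

**Theorem 2.** *Fix $\Delta,\alpha,\delta>0$, $\bar\eta\in\mathbb R$, $K>1$ and $0<r_-<r_+$. There is a bounded rational function $h$ such that the three-variable system (2)–(3) has an exponentially stable periodic orbit on which $r_-<r<r_+$ and the fraction of $K$-bursters is at least*

$$p(r_+)-p(r_-)-\delta.$$

The proof is in Appendix B. When $2\pi^2r_-r_+=\Delta$, we have $p(r_+)-p(r_-)=\frac4\pi\arctan m$. So the leading term of (5) is optimal, and further shared variables, synapses or inputs cannot improve on it.

Taking $m$ near 1 gives an exact three-variable model in which nearly all neurons burst. These bursts are a collective effect. An isolated neuron with its own recovery variable and the same $h$ defines a flow on a cylinder. A periodic orbit is a simple closed curve, so it winds around the cylinder at most once. It crosses $V=\infty$ in one direction only, and therefore contains at most one spike.

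## IV. Bursting with private slow waves

By Theorem 1, bursting at a constant rate requires something beyond shared recovery. We now let $D$ depend on time, as it does when each cell carries its own slow oscillator [11].

### A. When the reduction remains exact

We call the population *exact* if $V(t)$ has law $\mathcal L(w(t))$, with $w$ given by (2), for all $t\ge0$, all $w_0$ and all continuous $s$ and $I$.

We call $D$ *convexly Lorentzian* if $\sum_j\lambda_jD(t_j)$ has law $\mathcal L(i\Delta)$ for every finite set of times $t_j$ and all weights $\lambda_j\ge0$ with sum 1.

**Theorem 3.**

*(i) If $D$ is convexly Lorentzian, the population is exact. If also $\mathbb E\sup_{[0,T]}|D|^{1/2}<\infty$ for every $T$, its firing rate is $r=\operatorname{Im}w/\pi$.*

*(ii) If the population is exact and the waves $D$ are continuously differentiable with a common period, then $D$ is convexly Lorentzian.*

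The proof is in Appendix C. Part (i) includes coupled networks. If $s$ and $I$ are computed from a solution of the reduced equations, the neurons reproduce the rate and voltage law of that solution, so the network is self-consistent.

### B. The case of parabolic bursters

**Proposition 4.** *Let $\eta$ have law $\mathcal L(i\Delta)$. Let $c$ be an independent random continuous function such that $|c|\le1$ and $-c$ has the same law as $c$. Then*

$$D(t)=\eta+\sqrt{\eta^2+\Delta^2}\;c(t)\tag{6}$$

*satisfies both hypotheses of Theorem 3(i).*

The proof is in Appendix D. Take $c(t)=\cos(\Omega t+\vartheta)$ with a uniformly distributed phase $\vartheta$. This gives a population of Ermentrout–Kopell neurons,

$$\dot V=V^2-s(t)V+I(t)+\eta+\sqrt{\eta^2+\Delta^2}\,\cos(\Omega t+\vartheta).\tag{7}$$

It obeys (2) exactly for every $\Omega$, without any separation of time scales.

For constant $s$ and $I$, shifting $V$ by $s/2$ turns (1) into $\dot V=V^2+\mu+D(t)$, with mean drive $\mu=I-s^2/4$. At $\mu=0$ the drive of every neuron in (7) changes sign in every cycle. For each $K$, the fraction of $K$-bursters therefore tends to 1 as $\Omega\to0$. The bursts have independent phases, and the population rate is exactly constant if $w_0$ is the equilibrium of (2).

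### C. Limitations of private waves

Suppose that $D$ has *$n$ harmonics*, meaning that it is a real trigonometric polynomial of degree at most $n$ in $\Omega t$. Let $N$ be half the number of sign changes of $\mu+D$ in one period. Thus $N$ counts the upward crossings of the firing threshold, each of which starts a parabolic burst when $\Omega$ is small enough.

**Theorem 5.** *Let $n\ge1$ and $\mu\in\mathbb R$, and consider exact populations whose waves have $n$ harmonics.*

*(i) Every such population satisfies*

$$\mathbb E N\le n\Big(1-\frac2\pi\arctan\frac{|\mu|}\Delta\Big).\tag{8}$$

*The wave (6) with $c(t)=\cos(n\Omega t+\vartheta)$ gives equality for every $\mu$.*

*(ii) If $N\ge1$ for almost every neuron, then $|\mu|\le\Delta\cot\frac{\pi}{2n}$. There is such a population in which $N\ge1$ for almost every neuron whenever $|\mu|\le\Delta\cot\frac\pi{n+1}$.*

*(iii) Let $n=1$, and write $D=\eta+\rho\cos(\Omega t+\vartheta)$. Then $N=1$ for almost every neuron if and only if $\mu=0$ and $\rho^2=\eta^2+\Delta^2$ almost surely.*

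The proof is in Appendix D. By (ii), the number of harmonics needed to carry every neuron across threshold grows linearly with $|\mu|/\Delta$. By (iii), the amplitude in (7) is the only one that does this for sinusoidal waves.

## V. Discussion

We have found how far the shared-recovery reduction of [10] can go toward a population of bursting cells. A fraction $F$ of the cells can burst with arbitrarily long pauses only if the rate has modulation depth at least $\tan(\pi F/4)$, and this constant is optimal. Private slow waves remove the restriction without adding a macroscopic variable, but they obey the sharp bound (8).

This matters when a reduction is validated. The bursting population (7) and an ordinary QIF population have the same rate and voltage law under every continuous input. Agreement in these quantities therefore cannot show that a single-cell firing pattern has been preserved.

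The results have several limits. Theorem 1 concerns the instantaneous rate, and we make no claim about rates averaged over time bins. It applies to the network for which the reduced equations are exact, and does not estimate their error for Izhikevich neurons with private recovery and finite reset. The function $h$ in Theorem 2 comes from an approximation argument and need not be physiological. The private waves receive no feedback from the voltage, so they describe neither square-wave bursting nor synaptic entrainment of the slow rhythm. Finally, the two ranges in Theorem 5(ii) coincide only for $n=1$, and their ratio tends to two for large $n$.

Collective bursts in reduced QIF models have been studied with shared adaptation [3, 5], synaptic dynamics [12] and slow common forcing [13]. Those works analyze particular mechanisms, whereas Theorem 1 bounds all shared mechanisms at once. Pietras and Montbrió [14] describe single-cell rates in stationary states. Pietras, Clusella and Montbrió [6] reduce a model with neuron-specific quadratic adaptation, whose isolated cells fire tonically or rest. Cauchy white noise is also known to give (2) [7, 8].

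Theorem 3(i) is a general form of the analytic continuation argument used by Lloyd [15] and Simon [16] for Lorentzian random potentials. Dependent Cauchy variables whose convex combinations remain Cauchy go back to Pitman and Williams [17]; see also Pillai and Meng [18]. The functional used to prove (8) is built from the constants in Szegő's strong limit theorem [19]. To our knowledge, the bounds (4) and (8), the constructions showing their sharpness, and the converse in Theorem 3(ii) are new.

In summary, the standard firing rate equations can describe asynchronous bursters exactly, but shared recovery alone cannot produce such a population.

## Appendix A: Proof of Theorem 1

Put $x=\pi r$ and $x_\pm=\pi r_\pm$. Equation (2) reads

$$\dot x=\Delta+(2v-s)x,\qquad \dot v=v^2-x^2-sv+I.$$

Make the Prüfer-type substitution $V=v+xX$ with $X=\tan\varphi$. Subtracting the equation for $v$ from (1) gives

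$$\dot xX+x\dot X=(2v-s)xX+x^2(1+X^2)+\eta.$$

Hence $\dot X=x(1+X^2)+(\eta-\Delta X)/x$, or

$$\dot\varphi=x+\frac{\chi(\varphi)}x,\qquad \chi(\varphi)=\eta\cos^2\varphi-\Delta\sin\varphi\cos\varphi.\tag{A1}$$

Spikes occur at $\varphi=\pi/2$ modulo $\pi$, where $\dot\varphi=x>0$. So $\varphi$ advances by exactly $\pi$ during each ISI.

The minimum of $\chi$ is $-x_c^2$, where $x_c>0$ is defined by

$$x_c^2=\tfrac12\big(\sqrt{\eta^2+\Delta^2}-\eta\big).\tag{A2}$$

Write $\eta=\Delta\cot\Theta$ with $\Theta$ uniform on $(0,\pi)$. Then $x_c^2=\frac\Delta2\tan\frac\Theta2$, so

$$\mathbb P(x_c<\pi r)=p(r).\tag{A3}$$

**Neurons with $x_c>x_+$.** At the phase that minimizes $\chi$, we have $\dot\varphi=x-x_c^2/x<0$ throughout the time interval. The neuron cannot pass this phase upward, so it completes no ISI.

**Neurons with $x_c<\kappa x_-$.** Since $\kappa\le1$, the phase is strictly increasing. Each ISI equals

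$$\int_{-\pi/2}^{\pi/2}\frac{d\varphi}{x+\chi(\varphi)/x},$$

where $x\in[x_-,x_+]$ is evaluated when the neuron passes $\varphi$. We compare the speeds at the same phase in two ISIs.

If $\chi\ge0$, each of the terms $x$ and $\chi/x$ changes by a factor at most $R$, and so does their sum. If $\chi<0$, the speed increases with $x$, and the ratio of speeds is at most

$$\frac{x_+^2-|\chi|}{R\,(x_-^2-|\chi|)}\le\frac{x_+^2-x_c^2}{R\,(x_-^2-x_c^2)}.$$

The last expression is less than $K$ exactly when $x_c^2(KR-1)<x_-^2(KR-R^2)$, which is the condition $x_c<\kappa x_-$. Since also $R<K$, any two ISIs have ratio less than $K$.

**Conclusion.** Every $K$-irregular neuron has $\kappa x_-\le x_c\le x_+$, and (A3) gives the first inequality in (4). For $q\ge1$, the maximum over $y>0$ of $\arctan(q^2y)-\arctan y$ is $2\arctan q-\pi/2$, attained at $y=1/q$. Taking $q=R/\kappa$ gives the second inequality. Equation (5) follows from $\arctan R-\pi/4=\arctan m$. ∎

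## Appendix B: Proof of Theorem 2

For bounded $h$, the average $\langle h(V)\rangle$ is the Poisson integral $H(w)$ of $h$. We first construct a suitable harmonic function $H$ locally, and then approximate it by such an integral.

**Step 1: a scalar equation.** Use the coordinates $x=\pi r$, $b=\dot x=\Delta+2xv$ and $e=\ddot x$ in place of $(r,v,u)$. Put

$$\Psi(x)=x^2-\frac{\Delta^2}{4x^2},\qquad U_0(x)=\bar\eta-\Psi(x).$$

Solving $e=2bv+2x(v^2-x^2+\bar\eta-u)$ for $u$ gives

$$u=U(x,b,e)=U_0(x)-\frac{\Delta b}{x^2}+\frac{3b^2}{4x^2}-\frac e{2x}.$$

The equation $\dot u=\alpha(H-u)$ becomes

$$\frac{\dot e}{2x}=U_x\,b+U_b\,e+\alpha(U-H).\tag{B1}$$

**Step 2: the choice of $H$.** Choose $\pi r_-<x_1<x_2<\pi r_+$ and a small $\gamma>0$ such that

$$\mathbb P(x_1+\gamma\le x_c\le x_2-\gamma)\ge p(r_+)-p(r_-)-\delta.\tag{B2}$$

This is possible by (A3).

The pair $(x,b)$ gives real-analytic coordinates on the upper half $w$-plane, and $b=0$ is an analytic curve. By the Cauchy–Kovalevskaya theorem, any real-analytic values of a function and of its derivative $\partial_b$ on this curve extend to a harmonic function near the curve. Define $H_0,H_1,H_2$ by the following data on $b=0$:

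$$(H_0,\partial_bH_0)=\Big(U_0,\ \frac{U_0'}\alpha-\frac\Delta{x^2}\Big),\qquad (H_1,\partial_bH_1)=\Big(0,\frac B\alpha\Big),\qquad (H_2,\partial_bH_2)=\Big(\frac A\alpha,0\Big).$$

The real-analytic functions $A(x)$ and $B(x)$ are chosen in Step 3. We work in a simply connected neighborhood $\mathcal O$ of the arc $\{b=0,\ x_1\le x\le x_2\}$ on which all three functions are defined, and set

$$H=H_0+\varepsilon H_1+\varepsilon^2H_2.$$

Substitute $\tau=\varepsilon t$, $b=\varepsilon y_1$ and $e=\varepsilon^2y_2$ in (B1). The terms of order $1$ and $\varepsilon$ cancel by the choice of $H_0$. Dividing by $\varepsilon^2$ leaves

$$\frac{dx}{d\tau}=y_1,\qquad\frac{dy_1}{d\tau}=y_2,\qquad \varepsilon\frac{dy_2}{d\tau}=2x\big[-\Lambda y_2+Qy_1^2-By_1-A\big]+O(\varepsilon),\tag{B3}$$

where

$$\Lambda(x)=\frac\Delta{x^2}+\frac\alpha{2x}>0,\qquad Q(x)=\frac{2\Delta}{x^3}+\frac{3\alpha}{4x^2}-\frac\alpha2\,\partial_b^2H_0(x,0).$$

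The remainder is smooth in all variables, including $\varepsilon$. The function $Q$ does not depend on $A$ or $B$.

**Step 3: a stable slow cycle.** Since $\Lambda>0$, the critical manifold of (B3) is normally attracting. The reduced flow on it is

$$\Lambda x_{\tau\tau}=Qx_\tau^2-Bx_\tau-A.\tag{B4}$$

Fix a small $\nu>0$. The van der Pol equation $z_{\tau\tau}+\nu(z^2-1)z_\tau+z=0$ has a hyperbolic attracting cycle, on which $z$ ranges over an interval $[-z_*,z_*]$.

Let $Y$ solve $Y''=-(Q/\Lambda)Y'$ with $Y(x_1)=-z_*$ and $Y(x_2)=z_*$. Then $Y$ is real-analytic and $Y'>0$. Choose

$$B=\nu\Lambda\,(Y^2-1),\qquad A=\Lambda Y/Y'.$$

The substitution $z=Y(x)$ turns (B4) into the van der Pol equation. Thus (B4) has a hyperbolic attracting cycle with range $[x_1,x_2]$.

By Fenichel's theorem [20], a compact normally attracting piece of the critical manifold persists for small $\varepsilon$, with a flow that is $C^1$-close to the reduced flow. Hence (B3) has a hyperbolic attracting periodic orbit. As $\varepsilon\to0$, this orbit and its period in $\tau$ converge to those of the cycle. In particular, $r_-<r<r_+$ on the orbit for small $\varepsilon$.

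**Step 4: the single neurons.** On this orbit $u=U_0(x)+O(\varepsilon)$. By (A2), $\eta=-\Psi(x_c)$. The drive of a neuron is therefore

$$J(t)=\bar\eta+\eta-u=\Psi(x(t))-\Psi(x_c)+O(\varepsilon).$$

The function $\Psi$ is strictly increasing. So there is $\delta_1>0$, independent of small $\varepsilon$ and of $x_c\in[x_1+\gamma,x_2-\gamma]$, with the following property. In each period, $J>\delta_1$ on an interval of length $\delta_1/\varepsilon$, and $J<-\delta_1$ on another interval of that length. By Section II B, we can fix $\varepsilon$ so small that this property makes all these neurons $K$-bursters.

**Step 5: a rational recovery function.** Put $\zeta=(w-i)/(w+i)$. On $\mathcal O$, the function $H$ is the real part of a holomorphic function of $\zeta$. By Runge's theorem, there are polynomials $\Pi$ such that $\operatorname{Re}\Pi(\zeta)$ is arbitrarily $C^1$-close to $H$ near the orbit.

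The function $\operatorname{Re}\Pi(\zeta)$ is bounded and harmonic in the whole upper half-plane. It is the Poisson integral of the bounded rational function

$$h(V)=\operatorname{Re}\Pi\Big(\frac{V-i}{V+i}\Big).$$

For a close enough approximation, the hyperbolic orbit and the strict inequalities of Steps 3 and 4 persist. Equation (B2) completes the proof. ∎

## Appendix C: Validity of the reduction with private waves

### 1. A mean value property

Let $E$ be a finite-dimensional space of real continuous functions on a compact interval, containing the constants. Let $\mathcal T$ be the set of $Z\in E+iE$ with $\operatorname{Im}Z(t)>0$ for all $t$.

**Lemma.** *Suppose $D$ takes values in $E$ and is convexly Lorentzian. For every bounded holomorphic function $F$ on $\mathcal T$ and every $\varepsilon>0$,*

$$\mathbb E\,F(D+i\varepsilon)=F(i\Delta+i\varepsilon).\tag{C1}$$

*Proof.* The set $\mathcal T$ is the tube over the open convex cone $\Gamma$ of positive functions in $E$. The point evaluations form a compact subset of the hyperplane $\{\ell\in E^*:\ell(1)=1\}$. Their finite nonnegative combinations therefore form a closed cone, which is the dual cone $\Gamma^*$. By hypothesis,

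$$\mathbb E\,e^{i\ell(D)}=e^{-\Delta\ell(1)}\qquad(\ell\in\Gamma^*).$$

Choose times $t_1,\dots,t_d$ whose evaluations form a basis of $E^*$. For $\delta>0$ put

$$F_\delta(Z)=F(Z)\prod_{j=1}^d\big(1-i\delta Z(t_j)\big)^{-1}.$$

The $L^2$ norms of $F_\delta$ on the slices $E+iy$, $y\in\Gamma$, are uniformly bounded. The Paley–Wiener theorem for tubes over cones [21, Ch. III, Theorem 3.1] states that a holomorphic function with this property has the form

$$F_\delta(Z)=\int_{\Gamma^*}e^{i\ell(Z)}\phi(\ell)\,d\ell,\qquad\phi\in L^2(\Gamma^*).$$

On $\Gamma^*$ the dual of the supremum norm is $\ell(1)$, so $e^{-\varepsilon\ell(1)}\phi$ is integrable. Fubini's theorem gives (C1) for $F_\delta$. Since $|F_\delta|\le|F|$, we may let $\delta\to0$. ∎

### 2. Proof of Theorem 3(i)

**The voltage law.** Fix $T>0$. For a complex continuous function $Z$ with $\operatorname{Im}Z\ge0$, solve

$$\ddot\psi+s\dot\psi+(I+Z)\psi=0,\qquad\psi(0)=1,\quad\dot\psi(0)=-w_0.$$

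The quantity $W=-\operatorname{Im}(\dot\psi\bar\psi)$ satisfies $\dot W=-sW+|\psi|^2\operatorname{Im}Z$ and $W(0)>0$, so it stays positive. Hence $w_Z=-\dot\psi/\psi$ stays in the upper half-plane. It solves (1) with $Z$ in place of $D$ and depends holomorphically on $Z$. For $Z=i\Delta$ it is the solution $w$ of (2).

For real $D$, the time-$T$ map of (1) is an orientation-preserving real Möbius map $M$ with $M(w_0)=w_D(T)$. Such a map sends $\mathcal L(w_0)$ to $\mathcal L(M(w_0))$ [22]. Therefore, for $\lambda\ge0$,

$$\mathbb E\big[e^{i\lambda V(T)}\,\big|\,D\big]=F(D),\qquad F(Z)=e^{i\lambda w_Z(T)},\qquad|F|\le1.$$

Let $D_k$ be the piecewise linear interpolant of $D$ on $k$ equal subintervals of $[0,T]$. It is convexly Lorentzian and lies in a finite-dimensional space. The lemma, with $\varepsilon\to0$, gives $\mathbb EF(D_k)=F(i\Delta)$. Since $D_k\to D$ uniformly, we obtain $\mathbb Ee^{i\lambda V(T)}=e^{i\lambda w(T)}$. This identifies the law of $V(T)$ as $\mathcal L(w(T))$.

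**The firing rate.** Let $S$ be the number of spikes of a neuron in $[0,T]$. Put

$$C=1+\sup_{[0,T]}|s|+\sup_{[0,T]}|I+D|^{1/2},$$

which has finite mean by hypothesis. For $|V|\ge4C$ we have $V^2/2\le\dot V\le2V^2$. Each ISI is then at least $1/(4C)$, so $S\le1+4CT$.

Let $\tau_y$ be the time in $[0,T]$ spent in $|V|>y$. For $y\ge4C$, a complete passage through this region takes time at most $4/y$, and it takes time $(2+o(1))/y$ as $y\to\infty$. Almost surely no spike occurs at $0$ or $T$, so $y\tau_y/2\to S$. For all $y>0$ we also have the integrable bound $y\tau_y\le4(S+2)+4CT$. Dominated convergence gives

$$\mathbb ES=\lim_{y\to\infty}\frac y2\int_0^T\mathbb P(|V(t)|>y)\,dt=\int_0^T\frac{\operatorname{Im}w(t)}\pi\,dt.\qquad∎$$

### 3. Proof of Theorem 3(ii)

Let $P$ be the common period and $f$ a smooth positive $P$-periodic function. For an integer $k\ge1$, choose

$$X=k/f,\qquad Y=\dot X/(2X),\qquad I=\dot Y-Y^2+X^2,\qquad s=0.$$

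With $V=Y+X\tan\varphi$ and $|\varphi(0)|<\pi/2$, equation (1) becomes

$$\dot\varphi=\frac kf+\frac{fD}k\cos^2\varphi.$$

Integrating over $k$ periods gives

$$2\varphi(kP)-2k^2\int_0^P\frac{dt}f=2\varphi(0)+\int_0^PfD\,dt+\frac1k\int_0^{kP}fD\cos2\varphi\,dt.\tag{C2}$$

Fix a neuron and let $k\to\infty$. Then $\varphi(0)\to0$. Since $f\dot\varphi/k=1+O(k^{-2})$, integration by parts gives

$$\int_0^{kP}fD\cos2\varphi\,dt=\frac1{2k}\int_0^{kP}f^2D\,\frac{d}{dt}\sin2\varphi\,dt+O(1/k)=O(1).$$

So the right side of (C2) tends to $\int_0^PfD\,dt$ almost surely.

The quantity $e^{2i\varphi(kP)}$ is a deterministic function of $V(kP)$. By exactness and part (i), it has the same law as in the population with $D\equiv\eta$, to which (C2) also applies. Exponentiating (C2), averaging and letting $k\to\infty$ in both populations yields

$$\mathbb E\exp\Big(i\int_0^PfD\,dt\Big)=\exp\Big(-\Delta\int_0^Pf\,dt\Big).$$

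Finally, let $f\,dt$ converge weakly on the circle to $\sum_j\lambda_j\delta_{t_j}$, with $\lambda_j\ge0$. We obtain $\mathbb E\exp(i\sum_j\lambda_jD(t_j))=\exp(-\Delta\sum_j\lambda_j)$, so $D$ is convexly Lorentzian. ∎

## Appendix D: Parabolic bursters and threshold crossings

We rescale time so that $\Omega=1$. We use the following result of Pitman and Williams [17], in the form given in [18, Lemma 3.1]. If $\Theta$ is uniform on the circle and the $\theta_j$ are constants, then every convex combination of the variables $\tan(\Theta+\theta_j)$ has law $\mathcal L(i)$.

### 1. Proof of Proposition 4

Take $\Theta$ independent of $c$ and put

$$\tilde D(t)=\Delta\Big[\frac{1+c(t)}2\tan\Theta+\frac{1-c(t)}2\tan\Big(\Theta+\frac\pi2\Big)\Big]=-\Delta\cot2\Theta+\frac{\Delta\,c(t)}{\sin2\Theta}.\tag{D1}$$

Conditioning on $c$ shows that $\tilde D$ is convexly Lorentzian. The variable $\eta=-\Delta\cot2\Theta$ has law $\mathcal L(i\Delta)$, and $\Delta/\sin2\Theta=\pm\sqrt{\eta^2+\Delta^2}$. The sign can be absorbed into $c$, because $c$ is symmetric and independent of $\Theta$. Hence $\tilde D$ has the same law as (6). The moment condition follows from $|D|\le2|\eta|+\Delta$. ∎

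### 2. Proof of Theorem 5(i)

By Theorem 3(ii), $D$ is convexly Lorentzian. Let $E$ be the space of real trigonometric polynomials of degree at most $n$. We construct a holomorphic function on $\mathcal T$ whose imaginary part, at the boundary, bounds the number of crossings.

**Step 1: the function.** For $G\in\mathcal T$, let $g_l$ be the Fourier coefficients of the principal logarithm of $G(t)$. Define

$$L(G)=n\,g_0-\sum_{l\ge1}l\,g_lg_{-l}.$$

The series converges locally uniformly, so $L$ is holomorphic.

Regard $G$ as a Laurent polynomial in $z=e^{it}$. Since $\operatorname{Im}G>0$ on the unit circle, $z^nG$ has exactly $n$ zeros $a_1,\dots,a_n$ in the open unit disc. Write its other zeros as $1/b_k$, and complete the list $b_1,\dots,b_n$ with zeros if necessary. Then

$$G(t)=C\prod_{j=1}^n(1-a_je^{-it})\prod_{k=1}^n(1-b_ke^{it}),\qquad|a_j|,|b_k|<1.$$

For $l\ge1$ it follows that $g_{-l}=-\sum_ja_j^l/l$ and $g_l=-\sum_kb_k^l/l$. Hence

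$$L(G)=n\,g_0+\sum_{j,k=1}^n\operatorname{Log}(1-a_jb_k).\tag{D2}$$

In particular, $|\operatorname{Im}L|\le n\pi+n^2\pi/2$.

**Step 2: its mean.** Take $\delta>0$ so small that $\delta|\operatorname{Im}L|\le\pi/4$. The function $\tanh(\delta L)/\delta$ is then bounded and holomorphic. Its imaginary part is at most $2|\operatorname{Im}L|$ in absolute value and tends to $\operatorname{Im}L$ as $\delta\to0$. The lemma, applied after a translation by $\mu$, therefore gives

$$\mathbb E\operatorname{Im}L(\mu+D+i\varepsilon)=n\arg(\mu+i\Delta+i\varepsilon).\tag{D3}$$

**Step 3: its boundary values.** Let $G\in E$ have exactly $2N$ zeros on the circle, all simple. Let $\mathcal S$ be the subset of the circle where $G<0$, and $|\mathcal S|$ its length. If $N\ge1$, then $\mathcal S$ consists of arcs $(\sigma_j,\tau_j)$ of lengths $\ell_j$, for $j=1,\dots,N$. We evaluate the imaginary part of (D2) at $G+i\varepsilon$ as $\varepsilon\downarrow0$.

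A zero $t_0$ moves to $t_0-i\varepsilon/G'(t_0)+O(\varepsilon^2)$, so $e^{it_0}$ moves into the disc exactly when $G'(t_0)<0$. After relabeling,

$$a_j\to e^{i\sigma_j},\qquad b_j\to e^{-i\tau_j}\qquad(j\le N).$$

Since $G$ is real, the limits of the other zeros satisfy $|a_k|<1$ and $b_k=\bar a_k$ for $k>N$. No factor $1-a_jb_k$ tends to zero. There are four contributions.

*(a) The term $ng_0$.* Its imaginary part tends to $n|\mathcal S|/2$.

*(b) Pairs with $j,k\le N$.* We use $\operatorname{Arg}(1-e^{-iy})=(\pi-y)/2$ for $0<y<2\pi$. The pair $(j,j)$ gives $(\pi-\ell_j)/2$. For $j\ne k$, the representatives of $\tau_k-\sigma_j$ and $\tau_j-\sigma_k$ in $(0,2\pi)$ sum to $2\pi+\ell_j+\ell_k$. So $(j,k)$ and $(k,j)$ together give $-(\ell_j+\ell_k)/2$. The total is $N\pi/2-N|\mathcal S|/2$.

*(c) Pairs with $j,k>N$.* These cancel under complex conjugation.

*(d) Mixed pairs.* Let $P_a(t)=(1-|a|^2)/|e^{it}-a|^2$ be the Poisson kernel. An interior zero $a$ and the arc $j$ give

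$$\operatorname{Arg}(1-\bar ae^{i\sigma_j})-\operatorname{Arg}(1-\bar ae^{i\tau_j})=\frac12\int_{\sigma_j}^{\tau_j}\big(P_a(t)-1\big)\,dt.$$

The total is $\frac12\sum_{k>N}\int_{\mathcal S}P_{a_k}\,dt-(n-N)|\mathcal S|/2$. This expression is also correct when $N=0$, because it vanishes if $\mathcal S$ is empty or the whole circle.

Adding the four contributions, the terms in $|\mathcal S|$ cancel:

$$\lim_{\varepsilon\downarrow0}\operatorname{Im}L(G+i\varepsilon)=\frac\pi2N+\frac12\sum_{k>N}\int_{\mathcal S}P_{a_k}\,dt\ \ge\ \frac\pi2N.\tag{D4}$$

**Step 4: conclusion.** Each realization of $D$ has finitely many critical values. By Fubini's theorem, for Lebesgue-almost every $\mu$ the zeros of $\mu+D$ are almost surely simple. For these $\mu$, equations (D3) and (D4) and bounded convergence give

$$\mathbb EN\le\frac{2n}\pi\arg(\mu+i\Delta)=n\Big(1-\frac2\pi\arctan\frac\mu\Delta\Big).$$

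The number of sign changes is lower semicontinuous in $\mu$, so Fatou's lemma extends this to all $\mu$. Applying the result also to $(-\mu,-D)$ proves (8).

For equality, use (D1) with $c(t)=\cos(nt+\vartheta)$. The extreme values of the wave are $\Delta\tan\Theta$ and $-\Delta\cot\Theta$, which have opposite signs. For $\mu\ge0$, we have $N=n$ if one of them is below $-\mu$, and $N=0$ otherwise. These two events are disjoint, and each has probability $\frac12-\frac1\pi\arctan(\mu/\Delta)$. The case $\mu<0$ is symmetric. ∎

### 3. Proof of Theorem 5(ii)

The first statement follows from (8) and $\mathbb EN\ge1$. For the second, put $t_j=2\pi j/(n+1)$ and take the normalized Fejér kernel

$$\Phi(t)=\Big(\frac{\sin((n+1)t/2)}{(n+1)\sin(t/2)}\Big)^2.$$

It is nonnegative and has degree $n$. It satisfies $\Phi(0)=1$, $\Phi(t_j)=0$ for $1\le j\le n$, and $\sum_{j=0}^n\Phi(t-t_j)=1$. With independent uniform phases $\Theta$ and $\vartheta$, define

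$$D(t)=\Delta\sum_{j=0}^n\Phi(t+\vartheta-t_j)\tan\Big(\Theta+\frac{\pi j}{n+1}\Big).$$

By the Pitman–Williams result, $D$ is convexly Lorentzian, so the population is exact.

The wave takes each of the values $\Delta\tan(\Theta+\pi j/(n+1))$, and these angles are equally spaced modulo $\pi$. Almost surely one value exceeds $\Delta\cot\frac\pi{n+1}$ and another is below $-\Delta\cot\frac\pi{n+1}$. Hence $\mu+D$ changes sign for every $\mu$ in the stated range. ∎

### 4. Proof of Theorem 5(iii)

The stated conditions give $|\rho|>|\eta|$, and so $N=1$. Conversely, suppose $N=1$ almost surely. Part (ii) gives $\mu=0$, and therefore $\rho^2>\eta^2$ almost surely.

For $G=D+i\varepsilon$, the factorization in Step 1 gives $\eta+i\varepsilon=C(1+a_1b_1)$ and $\rho^2=4C^2a_1b_1$, with $C=e^{g_0}$. By (D2),

$$e^{2L(G)}=C^2(1-a_1b_1)^2=(\eta+i\varepsilon)^2-\rho^2.$$

Together with (D4), this shows that $L(D+i\varepsilon)\to\frac12\log(\rho^2-\eta^2)+i\pi/2$ as $\varepsilon\to0$. Also $L(i\Delta)=\log\Delta+i\pi/2$.

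For real $\lambda$, apply the lemma to the bounded function $\exp[i\lambda(L-i\pi/2)]$ and let $\varepsilon\to0$. We obtain

$$\mathbb E\exp\Big(\frac{i\lambda}2\log(\rho^2-\eta^2)\Big)=e^{i\lambda\log\Delta}\qquad\text{for all real }\lambda.$$

Hence $\rho^2-\eta^2=\Delta^2$ almost surely. ∎
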